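# On the distribution of the largest eigenvalue of a Wishart matrix given the traces of its first $k$ powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dividing the largest eigenvalue of a white Wishart matrix by its average trace amounts to conditioning on the trace. This changes its distribution by a multiple of the second derivative of the Tracy-Widom (TW) distribution. We ask what happens when the traces of the first $k$ powers are all known, where $k$ may grow with the dimension $p$. The data are real or complex Gaussian, with identity covariance and $n\ge p$ observations. We prove that the largest eigenvalue is the sum of an explicit linear combination of these traces and a remainder that is independent of them, up to an error $O(k^3/p)$ in total variation. For $k=o(p^{1/3})$, the second-derivative correction is asymptotically $k(k+1)/2$ times that of a single trace. The largest eigenvalue is asymptotically independent of the $k$ traces, in total variation, if and only if $k=o(p^{1/3})$. If $k/p^{1/3}\to\infty$, it can be recovered from them with an error that is negligible on the TW scale.

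Keywords: Largest eigenvalue; Wishart matrices; Traces of powers; Tracy-Widom distribution; Asymptotic independence; Deconvolution.

subject classification: 62H10, 62E20, 60B20

## 1. Introduction

Consider $n$ independent observations $\mathbf w_1,\dots,\mathbf w_n$ from $\mathcal N(\mathbf 0,\mathbf I_p)$, either real ($\beta=1$) or complex ($\beta=2$), with $n\ge p$. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\mathbf S_n=\frac1n\sum_i\mathbf w_i\mathbf w_i^H$, and put

$$r=\sqrt{p/n},\qquad \mu_{np}=(1+r)^2,\qquad \sigma_{np}=r(1+r)^{4/3}p^{-2/3},\qquad \xi=\frac{\ell_1-\mu_{np}}{\sigma_{np}}.$$

As $p\to\infty$, with any $n=n(p)\ge p$,

$$F_{np}(s):=\Pr[\xi\le s]\to TW_\beta(s),\tag{1.1}$$

see [8] and [14, Theorem 1.4]. The limit has a smooth density $tw$, whose first two derivatives are integrable.

In testing problems with an unknown noise level one uses the ratio $U=\ell_1/T$, where $T=\mathrm{Tr}(\mathbf S_n)/p$. Since $U$ and $T$ are independent, the law of $U$ is the conditional law of $\ell_1$ given $T=1$. Nadler [12] observed that this law is approximately a Gaussian deconvolution of the law of $\ell_1$. Under two regularity conditions he showed that, when $p/n\to c$,

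$$\Pr\Big[\frac{U-\mu_{np}}{\sigma_{np}}\le s\Big]=F_{np}(s)-\frac{\delta^2}{2}TW_\beta''(s)+o(p^{-2/3}),\qquad \delta^2=\frac{2}{\beta np}\Big(\frac{\mu_{np}}{\sigma_{np}}\Big)^2.\tag{1.2}$$

A related variance adjustment appears in [3]. Thus a single trace accounts for a Gaussian component of $\xi$, of variance $\delta^2=\frac2\beta(1+r)^{4/3}p^{-2/3}$.

At the other extreme, the vector

$$\mathbf T_k=(\mathrm{Tr}\,\mathbf S_n,\ \mathrm{Tr}\,\mathbf S_n^2,\ \dots,\ \mathrm{Tr}\,\mathbf S_n^k)$$

determines $\ell_1$ exactly when $k=p$. This paper is about the range in between. How much of the TW fluctuation do $k$ traces account for, and how many are needed before it is no longer random? The question is relevant when the largest root test is used together with moment-based tests, such as John's sphericity test, which is a function of $\mathbf T_2$.

Asymptotic independence of extreme eigenvalues and *fixed* linear statistics has been proved for spiked covariance matrices [11, 16] and at the edge of Wigner matrices [2]. For linear statistics alone, Gaussian limits for $\beta$-ensembles go back to [6]. Rates are known in Wasserstein distance [10] and in total variation [1], and a growing number of traces of Haar unitary matrices is treated in [7]. It is also known that Chebyshev polynomials of degree about $p^{1/3}$ resolve the spectral edge [5]. We know of no earlier description of the law of $\ell_1$ given a growing number of traces.

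The following heuristic suggests the answer. Written in the Chebyshev basis, the traces are nearly independent Gaussians, and the $j$-th has variance proportional to $j$ [6, 9]. A unit change in any one of them moves the upper edge of the spectrum by the same amount. The first $k$ should therefore contribute the variance

$$v_k=(1+2+\dots+k)\,\delta^2=\frac{k(k+1)}2\,\delta^2,$$

which becomes of order one at $k\asymp p^{1/3}$.

We prove that this is what happens. For an explicit linear combination $Z_k$ of the centered traces,

$$\Pr[\xi\le s\mid\mathbf T_k]\approx F_{np}(s-Z_k)-\frac{k(k+1)}4\,\delta^2\,TW_\beta''(s-Z_k).\tag{1.3}$$

If $k=o(p^{1/3})$, the supremum over $s$ of the error in (1.3) has expectation $o(v_k)$. Section 2 derives this formula from a finite-sample independence theorem. Section 3 shows that the order $p^{1/3}$ is sharp.

## 2. Distribution of the largest eigenvalue given $k$ traces

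We write $\mathcal L(\cdot)$ for a law, and $\|\cdot\|$ for the total variation norm of a signed measure, which is the $L^1$ norm of its density when there is one. Euclidean and Frobenius norms are denoted by $|\cdot|$. The letters $C,c$ denote positive constants that do not depend on $p,n,k$, and

$$\kappa=k/p^{1/3}.$$

Note that $v_k\asymp\kappa^2$.

Let $\omega(x)=1+r^2+2rx$, and define $x_a$ by $\ell_a=\omega(x_a)$. In this variable the Marchenko-Pastur law is

$$\rho(dx)=\frac2\pi\frac{\sqrt{1-x^2}}{\omega(x)}\,dx,\qquad -1\le x\le1.$$

Let $\nu=\sum_a\delta_{x_a}-p\rho$, and let $P_j(\cos\alpha)=\cos j\alpha$. Put $m_j=\frac1\beta-\frac12$ for even $j$ and $m_j=0$ for odd $j$, and define

$$t_j=\nu(P_j)-m_j,\qquad Y_j=\sqrt{2\beta/j}\;t_j.$$

The vector $Y=(Y_1,\dots,Y_k)$ is an invertible affine function of $\mathbf T_k$. Finally, with $\theta=2(1+r)^{2/3}p^{-1/3}$, set

$$Z_k=\theta\sum_{j=1}^kt_j=\sum_{j=1}^ka_jY_j,\qquad a_j=\theta\sqrt{\frac j{2\beta}},\qquad \xi_k=\xi-Z_k.\tag{2.1}$$

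Then $\sum_{j\le k}a_j^2=v_k$.

The main estimate is an approximate Gaussian integration by parts in $Y$, with $\xi_k$ held fixed. It is proved in the appendix.

**Lemma 1.** *For all $n\ge p$ and $k\ge1$ there are functions $\chi\in[0,1]$ and $R\in\mathbb R^k$ of the eigenvalues such that*

$$\Pr[\chi\ne1]+\mathbb E|R|\le Ck^3/p$$

*and, for $1\le i\le k$ and every bounded $C^1$ function $\phi(s,y)$ on $\mathbb R\times\mathbb R^k$ with bounded gradient,*

$$\mathbb E\big[\chi\,(\partial_{y_i}\phi-y_i\phi)(\xi_k,Y)\big]=-\mathbb E\big[R_i\,\phi(\xi_k,Y)\big].\tag{2.2}$$

Our two results on the conditional law are the following.

**Theorem 2.1.** *For $\beta=1,2$, all $n\ge p$ and all $k\ge1$,*

$$\big\|\mathcal L(\xi_k,Y)-\mathcal L(\xi_k)\otimes\mathcal N(\mathbf 0,\mathbf I_k)\big\|\le Ck^3/p.\tag{2.3}$$

*In particular, if $H_k$ is the distribution function of $\xi_k$, then*

$$\mathbb E\sup_s\big|\Pr[\xi\le s\mid\mathbf T_k]-H_k(s-Z_k)\big|\le Ck^3/p.\tag{2.4}$$

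**Theorem 2.2.** *Let $\beta=1,2$, and let $p\to\infty$ with $n\ge p$ and $1\le k=o(p^{1/3})$. Then*

$$\Big\|\mathcal L(\xi_k)-\mathcal L(\xi)+\frac{v_k}2\,tw''\Big\|=o(v_k).\tag{2.5}$$

*In particular, $H_k(s)=F_{np}(s)-\frac{v_k}2TW_\beta''(s)+o(v_k)$ uniformly in $s$.*

Before turning to the proofs, we comment on the three orders that appear. Knowing $\mathbf T_k$ shifts the law of $\xi$ by $Z_k$, which is of order $\kappa$. It also narrows the law, an effect of order $\kappa^2$. Every other form of dependence, linear or not, is $O(\kappa^3)$. For example, conditioning on $\mathrm{Tr}\,\mathbf S_n^2$ in addition to $\mathrm{Tr}\,\mathbf S_n$ triples the correction in (1.2).

Passing from Theorem 2.1 to Theorem 2.2 is a deconvolution, so it requires smoothness of the unknown law. In [12] that smoothness is assumed. Here it is supplied by the *higher* traces: applying Theorem 2.1 with $2k,4k,\dots$ traces shows that $\xi_k$ has approximately Gaussian components at all larger scales. This dyadic argument follows the pattern of Bernstein's inverse approximation theorem [4].

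*Proof of Theorem 2.1.* We use Stein's method in its semigroup form [13]. Let $\phi(s,y)$ be smooth and compactly supported, with $|\phi|\le1$. With $G\sim\mathcal N(\mathbf 0,\mathbf I_k)$, define

$$\bar\phi(s)=\mathbb E\phi(s,G),\qquad \phi_t(s,y)=\mathbb E\phi\big(s,e^{-t}y+\sqrt{1-e^{-2t}}\,G\big),\qquad \Phi=-\int_0^\infty\nabla_y\phi_t\,dt.$$

The function $\Phi$ is $C^1$ with bounded gradient. Since $\partial_t\phi_t=(\Delta_y-y\cdot\nabla_y)\phi_t$,

$$\sum_i(\partial_{y_i}\Phi_i-y_i\Phi_i)=\phi-\bar\phi.$$

Gaussian integration by parts gives $|\nabla_y\phi_t|\le e^{-t}(1-e^{-2t})^{-1/2}$, so $|\Phi|\le\pi/2$ in every dimension $k$. Apply (2.2) to $\Phi_i$ and sum over $i$. This gives $\mathbb E[\chi(\phi-\bar\phi)]=-\mathbb E[R\cdot\Phi]$, and hence

$$|\mathbb E\phi(\xi_k,Y)-\mathbb E\bar\phi(\xi_k)|\le2\Pr[\chi\ne1]+2\,\mathbb E|R|\le Ck^3/p.$$

This proves (2.3). Taking marginals gives $\|\mathcal L(Y)-\mathcal N(\mathbf 0,\mathbf I_k)\|\le Ck^3/p$, and therefore

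$$\mathbb E\|\mathcal L(\xi_k\mid Y)-\mathcal L(\xi_k)\|=\|\mathcal L(\xi_k,Y)-\mathcal L(\xi_k)\otimes\mathcal L(Y)\|\le Ck^3/p.\tag{2.6}$$

As $Z_k$ is a function of $Y$, (2.4) follows. □

*Proof of Theorem 2.2.* Write $\eta_k=\mathcal L(\xi_k)$, $\eta_0=\mathcal L(\xi)$ and $v_0=0$, and let $\gamma_v$ be the $\mathcal N(0,v)$ density. For $0\le k<l$ we have $\xi_k=\xi_l+\sum_{k<j\le l}a_jY_j$. Theorem 2.1 with $l$ traces thus gives

$$\|\eta_k-\eta_l*\gamma_{v_l-v_k}\|\le Cl^3/p.\tag{2.7}$$

Assume $\kappa<1$. Put $k_j=2^jk$ and $\tau_j=2^j\kappa$, and let $J$ be the first index with $\tau_J\ge1$. Define

$$\zeta_j=\eta_{k_j}-\eta_{k_{j+1}}*\gamma_{v_{k_{j+1}}-v_{k_j}}\quad(0\le j<J),\qquad \zeta_J=\eta_{k_J}.$$

By (2.7), $\|\zeta_j\|\le C\tau_j^3$ for all $j\le J$. Telescoping yields

$$\eta_k=\zeta_0+h,\qquad h=\sum_{j=1}^Jh_j,\qquad h_j=\zeta_j*\gamma_{v_{k_j}-v_k}.\tag{2.8}$$

For $j\ge1$ the variance $v_{k_j}-v_k$ is of order $\tau_j^2$. Hence $\|h_j^{(m)}\|\le C\tau_j^{3-m}$ for $0\le m\le4$, and summing the geometric series gives

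$$\|h\|+\|h'\|+\|h''\|\le C,\qquad \|h^{(4)}\|\le C/\kappa.\tag{2.9}$$

For a smooth function $f$, the heat equation gives

$$\|f*\gamma_v-f\|\le\tfrac v2\|f''\|,\qquad \|f*\gamma_v-f-\tfrac v2f''\|\le\tfrac{v^2}8\|f^{(4)}\|.$$

Combining the second bound with (2.7)-(2.9), we obtain, in total variation norm,

$$\eta_0=h*\gamma_{v_k}+O(\kappa^3)=h+\frac{v_k}2h''+O(\kappa^3)=\eta_k+\frac{v_k}2h''+O(\kappa^3).\tag{2.10}$$

It remains to identify $h''$. Fix $\tau\in(0,1)$ and $m\in\{1,2\}$. Then

$$\|h^{(m)}-h^{(m)}*\gamma_{\tau^2}\|\le C\sum_j\tau_j^{3-m}\min(1,\tau^2/\tau_j^2)\le C\tau.$$

By (2.10), $\|h-\eta_0\|\to0$, and by (1.1), $\eta_0$ converges weakly to the TW law. Therefore $h^{(m)}*\gamma_{\tau^2}=h*\gamma_{\tau^2}^{(m)}$ converges in $L^1$ to $tw^{(m)}*\gamma_{\tau^2}$. Letting $\tau\to0$, we find

$$\|h'-tw'\|+\|h''-tw''\|\to0.\tag{2.11}$$

Together with (2.10), this proves (2.5). □

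**Remarks:** i) The case $k=1$ gives (1.2), for $\beta=1,2$ and without regularity conditions. Indeed $Z_1=(T-1)\mu_{np}/\sigma_{np}$, so

$$\frac{U-\mu_{np}}{\sigma_{np}}=\frac{\xi_1}{T}.$$

By (A.5) and (A.9) below, $\xi_1$ and $p(T-1)$ have bounded moments of every order. Thus $|\xi_1/T-\xi_1|\le p^{-3/4}$ outside an event of probability $O(1/p)$. By (2.8) and (2.9), $\eta_1$ is within $O(1/p)$ of a bounded density. The distribution functions of $\xi_1/T$ and $\xi_1$ therefore differ by $O(p^{-3/4})$, and Theorem 2.2 applies.

ii) The constant in (2.3) does not depend on $p/n$, so both square matrices and the regime $n\gg p$ are covered. For $n<p$, exchange the roles of $n$ and $p$, which only rescales the nonzero eigenvalues.

iii) Theorem 2.1 contains a central limit theorem in total variation for the first $o(p^{1/3})$ traces jointly, with error $O(k^3/p)$.

## 3. The threshold at $k\asymp p^{1/3}$

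We measure the dependence between the largest eigenvalue and the traces by

$$\Delta_k=\tfrac12\big\|\mathcal L(\ell_1,\mathbf T_k)-\mathcal L(\ell_1)\otimes\mathcal L(\mathbf T_k)\big\|\in[0,1].$$

This quantity is nondecreasing in $k$. It bounds $|\Pr[A\cap B]-\Pr[A]\Pr[B]|$ for any event $A$ determined by $\ell_1$ and any event $B$ determined by $\mathbf T_k$.

**Theorem 3.1.** *Let $\beta=1,2$, and let $p\to\infty$ with $n\ge p$ and $k=k(p)\ge1$.*

*(a) If $k=o(p^{1/3})$, then*

$$\Delta_k=(1+o(1))\,\delta\sqrt{\frac{k(k+1)}{4\pi}}\int|TW_\beta''(s)|\,ds.$$

*(b) $\Delta_k\to0$ if and only if $k=o(p^{1/3})$.*

*(c) If $k/p^{1/3}\to\infty$, there is a function $\hat\xi$ of $\mathbf T_k$ with $\xi-\hat\xi=O_P(p^{2/3}/k^2)$, and $\Delta_k\to1$.*

*Proof.* (a) By (2.6), (2.8) and (2.10),

$$2\Delta_k=\mathbb E\|\mathcal L(\xi\mid Y)-\eta_0\|=\mathbb E\|h(\cdot-Z_k)-h\|+O(\kappa^2).$$

The function $z\mapsto\|h(\cdot-z)-h\|$ is bounded, so replacing $Z_k$ by an $\mathcal N(0,v_k)$ variable costs $O(\kappa^3)$. By (2.9), this function equals $|z|\,\|h'\|+O(z^2)$. Hence

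$$2\Delta_k=\sqrt{2v_k/\pi}\,\|h'\|+O(\kappa^2),$$

and (2.11) gives the claim.

(b) Sufficiency follows from (a). Conversely, suppose that $\Delta_k\to0$ along a subsequence on which $k\ge cp^{1/3}$. By (a), $\Delta_k\ge\Delta_1>0$. Let $k'=\lceil p^{1/3}\sqrt{\Delta_k}\,\rceil$. Then $k'=o(p^{1/3})$, and eventually $k'\le k$. Part (a) gives $\Delta_k\ge\Delta_{k'}\ge c\sqrt{\Delta_k}$, a contradiction.

(c) We adapt the Chebyshev argument used to analyze the Lanczos method [15]. Let $K=\lfloor p^{1/3}\rfloor$, and let $g$ be the polynomial of degree $2K-2$ defined in (A.10). Step 3 of the appendix shows that

$$\Psi_*=\sum_a\omega(x_a)g(x_a)^2=O_P(1),\qquad 1/g(x_1)=O_P(1),$$

and that the event $\{x_p\ge-3,\ 0\le x_1\le2\}$ has probability tending to one.

Put $m=\lfloor k/4\rfloor$. For $0\le y\le2$ define

$$\Psi(y)=\sum_a\omega(x_a)g(x_a)^2\,P_m\Big(\frac{2x_a+3-y}{3+y}\Big)^2.$$

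Once $k\ge8K$, the summands are polynomials in $x_a$ of degree at most $k$. Thus $\Psi$ and $\Psi_*$ are functions of $\mathbf T_k$. Let $\hat x$ be the smallest $y\in[0,2]$ with $\Psi(y)\le\Psi_*$, or $\hat x=2$ if there is none.

On the event above, all arguments of $P_m$ in $\Psi(x_1)$ lie in $[-1,1]$, so $\hat x\le x_1$. Also $\omega(x_1)\ge1$, and $P_m(1+z)\ge m^2z$ for $z\ge0$. Keeping only the term $a=1$ in $\Psi(\hat x)\le\Psi_*$ gives

$$0\le x_1-\hat x\le\frac{5\sqrt{\Psi_*}}{2m^2g(x_1)}=O_P(k^{-2}).$$

Since $\xi=2(1+r)^{-4/3}p^{2/3}(x_1-1)$, the same function of $\hat x$ is the required $\hat\xi$.

Finally, for fixed $\epsilon>0$, the event $|\xi-\hat\xi|\le\epsilon$ has probability tending to one under the joint law. Under the product law its probability is at most $C\epsilon+o(1)$, by (1.1). Hence $\Delta_k\to1$. □

The theorem does not identify the conditional law when $k/p^{1/3}$ tends to a finite positive limit. There we have shown that $\Delta_k$ stays away from $0$, and we leave open whether it also stays away from $1$.

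## Appendix A. Proof of Lemma 1

Let $K=\lfloor p^{1/3}\rfloor$. If $k>K$, or if $p$ is bounded, we may take $\chi=0$ and $R=0$. So assume that $k\le K$ and that $p$ is large. Note that $\theta\asymp1/K$ and $\kappa\asymp k/K$.

For a random variable $A$ and a number $b$, write $A\lesssim b$ if $(\mathbb E|A|^q)^{1/q}\le C_qb$ for every $q$, uniformly in $p,n,k$ and all indices. Such bounds may be added and multiplied. A vector with $N$ entries, each $\lesssim b$, has norm $\lesssim\sqrt N\,b$.

We construct vector fields that move one $Y_i$ while fixing $\xi_k$ and the other $Y_l$. The building blocks are the Chebyshev fields of the loop equation method [6, 10]. They are corrected by inverting a matrix, as in Malliavin calculus [13].

**Step 1: Integration by parts.** Let $Q_j(\cos\alpha)=\sin j\alpha/\sin\alpha$, so that $Q_0=0$ and $\deg Q_j=j-1$. The $Q_j$, $j\ge1$, are orthonormal for $\langle f\rangle=\rho(\omega f)$. With $\partial f(x,y)=(f(x)-f(y))/(x-y)$, we have the standard identities

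$$Q_{j+1}-Q_{j-1}=2P_j,\qquad Q_{j+1}+Q_{j-1}=2xQ_j,\qquad P_j'=jQ_j,$$

$$Q_j'=2\sum_{i<j,\ j-i\text{ odd}}iQ_i,\qquad \partial Q_j(x,y)=2\sum_{i=1}^{j-1}Q_i(x)Q_{j-i}(y),$$

$$Q_iQ_j=Q_{|i-j|+1}+Q_{|i-j|+3}+\dots+Q_{i+j-1}.$$

The generating function of the $Q_j$ gives $\rho(Q_j)=(-r)^{j-1}$. For $f=\sum b_jQ_j$ put $[f]=\sum|b_j|$. If $\deg f<d$, then

$$[\omega f]\le4[f],\qquad [fh]\le d\,[f][h],\qquad [f']\le d^2[f].\tag{A.1}$$

On the set $x_1>\dots>x_p$, $\omega(x_p)>0$, the joint density is

$$\varpi\propto\prod_a\omega(x_a)^{\beta(n-p+1)/2-1}e^{-\beta n\omega(x_a)/2}\prod_{a<b}(x_a-x_b)^\beta.$$

For a vector field $V=\sum_aV^a\partial_a$, let $\operatorname{div}V=\varpi^{-1}\sum_a\partial_a(\varpi V^a)$. For a polynomial $f$, let

$$D_f=\frac1{2\beta p}\sum_a\omega(x_a)f(x_a)\,\partial_a,\qquad D_j=D_{Q_j}.$$

The flux of $\varpi D_f$ vanishes on every boundary face. Hence

$$\mathbb E[D_fA]=-\mathbb E[A\operatorname{div}D_f]\tag{A.2}$$

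whenever $A$ is $C^1$ and both $A$ and its gradient grow at most polynomially. This covers every use below.

Direct differentiation, using $n=p/r^2$, gives

$$2\beta p\operatorname{div}D_f=\frac\beta2\sum_{a,b}\partial(\omega f)(x_a,x_b)-2\beta p\sum_a(r+x_a)f(x_a)+\Big(1-\frac\beta2\Big)\sum_a(\omega f')(x_a).$$

Take $f=Q_j$ and substitute $\sum_a\delta_{x_a}=p\rho+\nu$. Note that

$$\int\partial(\omega Q_j)(x,y)\,\rho(dy)=2rQ_j(x)+2Q_{j-1}(x).$$

In the first two sums, the deterministic part is therefore $-\beta p^2\rho(rQ_j+Q_{j+1})=0$, and the part linear in $\nu$ is $-2\beta p\,\nu(P_j)$. Since $\langle Q_j'\rangle$ equals $2$ for even $j$ and $0$ for odd $j$, we obtain

$$\operatorname{div}D_j=-t_j+e_j,\qquad e_j=\frac1{4p}\,\nu^{\otimes2}\big(\partial(\omega Q_j)\big)+\frac{2-\beta}{4\beta p}\,\nu(\omega Q_j').\tag{A.3}$$

For any polynomial $h$ we also have

$$D_j\nu(h)=\frac{\langle Q_jh'\rangle}{2\beta}+\frac{\nu(\omega Q_jh')}{2\beta p}.\tag{A.4}$$

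In particular,

$$D_jt_l=\frac l{2\beta}(\delta_{jl}+\mathcal E_{jl}),\qquad \mathcal E_{jl}=\frac1p\,\nu(\omega Q_jQ_l).$$

**Step 2: Moments of linear statistics.** Let $u_j=\nu(Q_j)$, so that $u_1=0$. Fix $J\ge1$. For a monomial $\Pi=u_{j_1}\cdots u_{j_N}$ with $\sum j_\alpha\le J$, put $\deg\Pi=\sum(j_\alpha-1)$. We claim that

$$|\mathbb E\Pi|\le J^Ne^{\lambda\deg\Pi/J},\qquad \lambda=C_0(1+J^3/p),$$

for a large enough constant $C_0$.

We use induction on $\deg\Pi$. The claim is trivial if $N=0$ or if some $j_\alpha=1$. Otherwise write $\Pi=u_j\Pi'$. We have $u_j=2\sum\nu(P_i)$, the sum being over $1\le i<j$ with $j-i$ odd. By (A.2) and (A.3),

$$\mathbb E[\nu(P_i)\Pi']=\mathbb E[(m_i+e_i)\Pi']+\mathbb E[D_i\Pi'].$$

Expand the right side into monomials, using (A.1), (A.3) and (A.4). In the table, $u_l$ runs over the factors of $\Pi'$.

| Source | Number of factors | Sum of absolute coefficients, at most |
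|---|---|---|
| $m_i$ | $N-1$ | $1$ |
| quadratic part of $e_i$ | $N+1$ | $Ci/p$ |
| linear part of $e_i$ | $N$ | $Ci^2/p$ |
| constant part of $D_iu_l$ | $N-2$ | $\sum l\le J$ |
| linear part of $D_iu_l$ | $N-1$ | $C\sum il^2/p\le CJ^3/p$ |

Each resulting monomial has index sum at most $J$ and degree at most $\deg\Pi-(j-i)$. The induction hypothesis gives

$$\frac{|\mathbb E\Pi|}{J^Ne^{\lambda\deg\Pi/J}}\le C\Big(\frac1J+\frac{J^2}p\Big)\sum_{i<j}e^{-\lambda(j-i)/J}\le\frac C\lambda\Big(1+\frac{J^3}p\Big)\le1,$$

which proves the claim.

Taking $\Pi=u_j^q$ and $J=qj$, with $q$ even, shows that $u_j\lesssim j$ for $j=O(K)$. Thus, for $\deg h<d=O(K)$ and $j=O(K)$,

$$\nu(h)\lesssim d\,[h],\qquad e_j\lesssim j^3/p,\qquad D_j\nu(h)\lesssim\min(j,d)\,[h].\tag{A.5}$$

For the last bound, the first term of (A.4) is at most $j[h]$ and vanishes for $j\ge d$, while the second is $\lesssim Kjd^2[h]/p$.

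We also need the bound

$$\sum_{j\le d}c_jt_j\lesssim\sqrt d\,|c|,\qquad d=O(K),\tag{A.6}$$

for deterministic $c\in\mathbb R^d$. Assume $|c|=1$, call the sum $A$, and let $f=\sum c_jQ_j$. By (A.5), $\mathcal E_{jl}\lesssim d^2/p$ for $j,l\le d$. Hence $D_fA\lesssim d+d^4/p\lesssim d$, and also $\sum c_je_j\lesssim\sqrt d$. For even $q$, (A.2) gives

$$\mathbb EA^q=\mathbb E\Big[A^{q-1}\sum c_je_j\Big]+(q-1)\,\mathbb E[A^{q-2}D_fA],$$

and Hölder's inequality yields (A.6).

The polynomial $Q_iP_l$ is the sum of $P_{|l+m|}$ over $m=1-i,3-i,\dots,i-1$. So $\omega Q_iP_l$ is a combination of $O(i)$ polynomials $P_m$, with $m\le i+l$ and bounded coefficients. By (A.6),

$$\nu(\omega Q_iP_l)\lesssim\sqrt{i(i+l)},\qquad i,l\le2K.\tag{A.7}$$

Next, summation by parts gives

$$\sum_{l\le k}\nu(P_l)\,Q_l=\tfrac12(u_kQ_{k-1}+u_{k+1}Q_k)-\sum_{l<k}u_lP_l.$$

Apply $\nu(\omega Q_i\,\cdot)$ to both sides, and use (A.5) and (A.7). For $i\le2K$ and $d=\max(i,k)$, the result is $\lesssim kid+k^2\sqrt{id}$. Moreover, $\operatorname{div}D_l=-\nu(P_l)+m_l+e_l$, where $m_l+e_l\lesssim1$, and $\mathcal E_{il}\lesssim id/p$. Therefore

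$$\Sigma_i:=\sum_{l\le k}\mathcal E_{il}\operatorname{div}D_l\lesssim\sqrt i\,d^{5/2}/p.\tag{A.8}$$

**Step 3: The largest eigenvalue.** Let $L=2K$ and $\Theta=\max(1,|Q_L(x_1)|/L)$. If $x_1>1$, then $\omega(x_1)\ge1$ and

$$Q_L(x_1)^4\le\sum_a(\omega Q_L^4)(x_a)=pL+\nu(\omega Q_L^4)\lesssim L^4.$$

If $x_1<-1$, then $|x_a|\ge|x_1|$ for all $a$, so $pQ_L(x_1)^2\le pL^2+\nu(Q_L^2)\lesssim pL^2$. Hence $\Theta\lesssim1$. By convexity, $Q_L(y)/L\ge1+(L^2-1)(y-1)/3$ for $y\ge1$, and so $(|x_1|-1)_+\lesssim K^{-2}$.

For the lower tail, take any $1\le L\le K$ and put $\alpha=\pi/(L+1)$. Let

$$h=\sum_{j\le L}\sin(j\alpha)\,Q_j,\qquad f=(x-\cos\alpha+\alpha^2)\,h^2.$$

The three-term recurrence gives $(x-\cos\alpha)h=\frac12\sin\alpha\;Q_{L+1}$. It follows that $\langle f\rangle=\alpha^2(L+1)/2\ge c/L$ and $[f]\le CL$. If $x_1\le1-15/L^2$, then $f(x_a)\le0$ for all $a$, so $|\nu(\omega f)|\ge cp/L$. But $\nu(\omega f)\lesssim L^2$ by (A.5). Thus

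$$\Pr[x_1\le1-15/L^2]\le C_q(L^3/p)^q\qquad\text{for every }q.$$

Combining the two tails, we obtain

$$x_1-1\lesssim K^{-2},\qquad \xi\lesssim1.\tag{A.9}$$

For $|y|\ge1$, the ratio $|Q_j(y)|/j$ is nondecreasing in both $j$ and $|y|$. Consequently, any polynomial $h$ with $\deg h<d\le2K$ satisfies $|h(y)|\le d\,[h]\,\Theta$ for all $y$ between $1$ and $x_1$.

Now define

$$g=K^{-3}\sum_{j\le K}Q_j^2.\tag{A.10}$$

Its coefficients in the basis $Q_j$ lie in $[0,K^{-2}]$ and vanish for $j\ge2K$. So $[g]\le2/K$, and $g(x_1)\lesssim1$, $g'(x_1)\lesssim K^2$.

The function $g$ is even, and $g\ge1/3$ outside $(-1,1)$. For $0<\alpha\le\pi/2$ we have $\sum_{j\le K}\sin^2j\alpha\ge c\min(K,K^3\alpha^2)$. Hence $g(x)\ge c/(1+K^2|x-1|)$ for all real $x$, and

$$\psi:=1/g(x_1)\lesssim1.$$

We record the two remaining facts used in Section 3. First, by (A.5),

$$\Psi_*=p\langle g^2\rangle+\nu(\omega g^2)\lesssim1.$$

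Second, $x_p<-3$ would force $\nu(Q_K^2)\ge25^{K-1}-pK^2$, whereas $\nu(Q_K^2)\lesssim K^2$. So $\Pr[x_p<-3]\to0$.

**Step 4: The uncorrected fields.** Write $2\beta g/\theta=\sum_{j<2K}b_jQ_j$, so that $|b_j|\le C/K$. Define

$$V_0=\psi\sum_jb_jD_j,\qquad V_i=\sqrt{2\beta/i}\;D_i\quad(1\le i\le k).$$

Write $A\preceq b$ if

$$A\lesssim b,\qquad V_0A\lesssim b,\qquad V_iA\lesssim b/\sqrt k\quad(1\le i\le k).$$

By the Leibniz rule, these bounds may also be added and multiplied.

Since $\xi=p\theta(x_1-1)/\omega(1)$, setting $\tilde Q_i=\omega Q_i/\omega(1)$ we have

$$V_0\xi=\frac{\omega(x_1)}{\omega(1)},\qquad V_i\xi=\frac{\theta}{\sqrt{2\beta i}}\,\tilde Q_i(x_1)\lesssim\frac{\sqrt i}K.$$

Step 3 then gives

$$x_1-1\preceq K^{-2},\qquad \psi\preceq1,\qquad \tilde Q_i(x_1)-i\preceq i^3K^{-2},$$

where the last bound uses $\tilde Q_i(1)=i$ and the mean value theorem. By (A.5), $\nu(h)\preceq\max(k,d)[h]$ when $\deg h<d=O(K)$. In particular,

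$$\mathcal E_{jl}\preceq\min(j,l)\max(j,k)/p,\qquad j\le2K,\ l\le k.$$

Put $Y_0=\xi_k$ and $M_{il}=V_iY_l-\delta_{il}$ for $0\le i,l\le k$. Recall that $a_l\le C\sqrt k/K$. For $i,l\ge1$,

$$M_{il}=\sqrt{l/i}\;\mathcal E_{il}\preceq k^2/p,$$

$$M_{i0}=\frac{\theta}{\sqrt{2\beta i}}\big(\tilde Q_i(x_1)-i\big)-\sum_{l\ge1}a_lM_{il}\preceq k^{5/2}/p,$$

$$M_{0l}=\psi\sqrt{\frac l{2\beta}}\Big(b_l+\sum_jb_j\mathcal E_{jl}\Big)\preceq\sqrt k/K,$$

$$M_{00}=\frac{\omega(x_1)}{\omega(1)}-1-\sum_{l\ge1}a_lM_{0l}\preceq\kappa^2.$$

The second line is where the choice of $Z_k$ matters: its derivative cancels the leading part of $V_i\xi$.

Let $\epsilon_0=\kappa$, and $\epsilon_i=k^{5/2}/p$ for $i\ge1$. The four bounds imply that $M_{i0}\preceq\epsilon_i$ and $M_{il}\preceq\epsilon_i/\sqrt k$ for all $i\ge0$ and $l\ge1$. With sums over $0,\dots,k$, it follows that

$$\Big(\sum_lM_{il}^2\Big)^{1/2}+\Big(\sum_{j,l}(V_jM_{il})^2\Big)^{1/2}+\Big|\sum_lV_lM_{il}\Big|\lesssim\epsilon_i.\tag{A.11}$$

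Let $z_l=\operatorname{div}V_l$. By (A.3), (A.5) and (A.6),

$$z_i+Y_i=\sqrt{2\beta/i}\;e_i\lesssim\epsilon_i\quad(i\ge1),\qquad z_0=\psi\sum_jb_j(e_j-t_j)+g(x_1)V_0\psi\lesssim1.\tag{A.12}$$

By (A.6) and (A.8), for $i\ge1$,

$$\sum_{l\ge1}M_{il}z_l=\sqrt{2\beta/i}\;\Sigma_i\lesssim\epsilon_i,\qquad \sum_{l\ge1}M_{0l}z_l=\psi\Big(\sum_{l\le k}b_l\operatorname{div}D_l+\sum_jb_j\Sigma_j\Big)\lesssim1.$$

Hence the quantities $s_i=\sum_{l=0}^k(M_{il}z_l+V_lM_{il})$ satisfy

$$s_0\lesssim1,\qquad s_i\lesssim\epsilon_i\quad(i\ge1).\tag{A.13}$$

**Step 5: Correcting the fields.** Let $\chi=\chi_0(|M|^2)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1/8]$ and vanishes on $[1/5,\infty)$. By (A.11), $|M|\lesssim\kappa$, so

$$\Pr[\chi\ne1]\le\Pr[|M|^2>1/8]\le C\kappa^6.\tag{A.14}$$

On the support of $\chi$, the matrix $B=(I+M)^{-1}$ has operator norm at most $2$, and $|BM|\le1$. For $1\le i\le k$ define

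$$W_i=\chi\sum_{j=0}^kB_{ij}V_j,\qquad R_i=\operatorname{div}W_i+\chi Y_i.$$

Then $W_iY_l=\chi\delta_{il}$ for $0\le l\le k$. Thus $W_i[\phi(\xi_k,Y)]=\chi\,\partial_{y_i}\phi$, and integration by parts gives (2.2).

It remains to bound $R$. From $V_jB=-B(V_jM)B$ and $B=I-BM$,

$$\sum_j(B_{ij}z_j+V_jB_{ij})=z_i-(Bw)_i,\qquad w_i=s_i-\sum_{j,l}(V_jM_{il})(BM)_{lj}.$$

On the support of $\chi$, the Cauchy-Schwarz inequality with (A.11) and (A.13) gives $|w|\lesssim1$, and $w_i\lesssim\epsilon_i$ for $i\ge1$. Since also $B=I-MB$, we get

$$(Bw)_i=w_i-(MBw)_i\lesssim\epsilon_i,\qquad i\ge1.$$

Now

$$R_i=\chi\big(z_i+Y_i-(Bw)_i\big)+\sum_jB_{ij}V_j\chi.$$

By (A.12), the first term is $\lesssim k^{5/2}/p$ for each $i$. The corresponding vector therefore has norm $\lesssim k^3/p$. The vector formed by the second terms has norm at most

$$C\,\mathbf 1\{|M|^2>1/8\}\Big(\sum_{i,j,l}(V_jM_{il})^2\Big)^{1/2}.$$

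By (A.11), (A.14) and Cauchy-Schwarz, its expectation is at most $C\kappa^3$. Hence $\mathbb E|R|\le Ck^3/p$, which together with (A.14) proves the lemma. □
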